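# Sharp Thresholds for the Convergence of Damped Gaussian Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian belief propagation (GaBP) is a basic algorithm for inference in graphical models, and damping is the usual remedy when it fails to converge. Its variances converge when the spectral radius $\varrho$ of the computation tree is below $1$. Malioutov, Johnson and Willsky (2006) suggested that the same condition governs the damped means. A recent counterexample rules this out for a constant damping factor, leaving open which condition is correct. We prove that a constant factor makes GaBP converge on every positive definite model with $\varrho\le 1/2$. The constant $1/2$ is sharp, even if each node averages its past updates with arbitrary weights of its own. We then show that explicit message-dependent weights with finite memory give convergence for every $\varrho<1$. The threshold is therefore $1/2$ for damping chosen per node and $1$ for damping chosen per message.

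## 1 Introduction

GaBP computes the mean of a Gaussian graphical model by passing messages between neighboring variables. Its means are exact whenever it converges (Weiss and Freeman, 2001), so convergence is the main theoretical concern. The standard guarantee is walk-summability, which requires the matrix of absolute partial correlations to have spectral radius below $1$ (Malioutov et al., 2006).

The variances need less. They converge if the computation tree has spectral radius $\varrho<1$, and the algorithm is ill-posed if $\varrho>1$. Malioutov et al. (2006) reported that, in their experiments, enough damping made the means converge whenever the variances did. They suggested that $\varrho<1$ is the condition that matters for damped GaBP. Watanabe (2026) recently gave a positive definite model whose variances converge but whose means are unstable for every constant damping factor.

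This leaves three gaps. First, the counterexample does not say whether some smaller bound on $\varrho$ suffices. Second, the known criterion for damped convergence (Su and Wu, 2015) is stated through the eigenvalues of the message update itself, so it does not identify a class of models on which damping works. Third, a distributed algorithm need not damp all its messages equally. We therefore ask:

> *Up to which value of $\varrho$ can damping make GaBP converge on every positive definite model?*

To see the difficulty, let $M$ be the linear part of the mean update. With small damping factors, the error follows

$$\dot e=-D(I-M)e,$$

where the positive diagonal matrix $D$ holds the relative factors. If $I-M$ were symmetric positive definite, every $D$ would work. However, $M$ is a nonsymmetric matrix indexed by directed edges, and positive definiteness of the model does not keep its eigenvalues to the left of $1$. We thus face a problem of stabilization by a diagonal matrix. The classical sufficient condition is a nested sequence of positive principal minors (Fisher and Fuller, 1958), and no such sequence is known here in general.

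We make three contributions. First, we prove that the threshold for a constant factor is exactly $1/2$, and that no node-wise damping improves it (Theorems 4.6 and 4.7). Second, we prove that the threshold for message-wise damping with finite memory is exactly $1$ (Theorem 4.9). Third, we give three sufficient conditions under which one ordinary factor per message is enough, including $\varrho\le1/\sqrt2$ (Theorem 4.10). The exact threshold for this last class remains open.

## 2 Background

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbf 1$ for the all-one vector. A matrix is *strictly positive stable* if all its eigenvalues have positive real part.

Consider the density $p(x)\propto\exp(-\tfrac12x^\top Jx+h^\top x)$ on $\mathbb R^n$. After rescaling the variables, $J=I-R$, where $R=(r_{ij})$ is symmetric with zero diagonal. The extreme eigenvalues of $J$ satisfy $\lambda_{\min}\le1\le\lambda_{\max}$. The nonzero entries of $R$ define a graph, which we take to be connected with at least one edge. It has neighborhoods $N(i)$ and maximum degree $\Delta$. The subscript $ij$ refers to the directed edge from $i$ to $j$.

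GaBP computes precisions by

$$P^0_{ij}=1,\qquad P^{t+1}_{ij}=1-\sum_{k\in N(i)\setminus j}\frac{r_{ki}^2}{P^t_{ki}}.\tag{1}$$

The *computation tree* $\mathcal T$ is the universal cover of the graph, with the inherited edge weights. Let $R_{\mathcal T}$ be its weighted adjacency operator, and set $\varrho\doteq\|R_{\mathcal T}\|$. This is the quantity $\varrho_\infty$ of Malioutov et al. (2006). Rooting the tree gives $R_{\mathcal T}=S+S^\top$, where $S$ maps each vertex to its children. Since $S^\top S$ is diagonal,

$$\varrho\le2\max_i\Big(\sum_jr_{ij}^2\Big)^{1/2}.\tag{2}$$

Let $\nu_i$ be the spectral measure of $R_{\mathcal T}$ at a copy of $i$. Let $\nu_{ij}$ be the same measure after the branch through the neighbor $j$ is deleted. These are probability measures on $[-\varrho,\varrho]$. A closed walk in a tree uses each edge an even number of times, so the measures are symmetric and depend only on the absolute weights.

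For $y\in\mathbb C\setminus[-\varrho,\varrho]$, define

$$\frac1{P_i(y)}\doteq\int\frac{d\nu_i(\xi)}{y-\xi},\qquad\frac1{P_{ij}(y)}\doteq\int\frac{d\nu_{ij}(\xi)}{y-\xi}.$$

Neither integral vanishes. The Schur complement formula gives the standard identities

$$P_i(y)=y-\sum_{j\in N(i)}\frac{r_{ij}^2}{P_{ji}(y)},\qquad P_{ij}(y)=P_i(y)+\frac{r_{ij}^2}{P_{ji}(y)}.\tag{3}$$

When $\varrho<1$, we abbreviate $P_i\doteq P_i(1)$ and $P_{ij}\doteq P_{ij}(1)$. The iterate $P^t_{ij}$ is the same quantity for the tree truncated at depth $t$, and $P^t_{ij}\to P_{ij}$. When $\varrho>1$, large truncated trees are indefinite and GaBP is ill-posed (Malioutov et al., 2006).

## 3 Damped Gaussian Belief Propagation

Iteration (1) does not involve the means, so we hold the precisions at their limits. The message update and the mean estimates are

$$F_{ij}(m)\doteq\frac{r_{ij}}{P_{ij}}\Big(h_i+\sum_{k\in N(i)\setminus j}m_{ki}\Big),\qquad\mu_i(m)\doteq\frac1{P_i}\Big(h_i+\sum_{k\in N(i)}m_{ki}\Big).$$

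Let $M$ be the linear part of $F$. Every fixed point $m^*$ satisfies $J\mu(m^*)=h$ (Weiss and Freeman, 2001).

Damping replaces an update by an average of the current and past updates.

**Definition 3.1.** A *damping scheme* assigns to each directed edge a probability distribution $w_{ij}$ on $\{0,1,2,\dots\}$, and iterates

$$m^{t+1}_{ij}=\sum_{\ell=0}^tw_{ij}(\ell)F_{ij}(m^{t-\ell})+\sum_{\ell>t}w_{ij}(\ell)\,m^0_{ij}.\tag{4}$$

The scheme is *node-wise* if $w_{ij}$ depends only on the sender $i$. It is *convergent* if $m^t$ converges geometrically to a fixed point of $F$ for all $h$ and $m^0$.

The weights $w_{ij}(\ell)=\delta_{ij}(1-\delta_{ij})^\ell$, with $\delta_{ij}\in(0,1]$, give *ordinary* damping:

$$m^{t+1}_{ij}=(1-\delta_{ij})m^t_{ij}+\delta_{ij}F_{ij}(m^t).$$

The *threshold* of a class of schemes is the supremum of all $\bar\varrho\le1$ such that every positive definite model with $\varrho<\bar\varrho$ has a convergent scheme in the class.

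Let $W(z)$ be the diagonal matrix with entries $W_{ij}(z)\doteq\sum_\ell w_{ij}(\ell)z^{\ell+1}$. If the iterates are bounded, then (4) implies, for $|z|<1$,

$$\big(I-W(z)M\big)\sum_{t\ge0}z^t(m^t-m^*)=\frac{I-W(z)}{1-z}\,(m^0-m^*).\tag{5}$$

## 4 Convergence of Damped Gaussian Belief Propagation

Our positive results use two assumptions.

**Assumption 4.1 (Valid model).** $J$ is positive definite.

**Assumption 4.2 (Valid computation tree).** $\varrho<1$.

The analysis has three steps. We first bound the correlations of the edge beliefs in terms of $\varrho$. We then reduce the eigenvalue problem from directed edges to nodes. Finally, we exclude unstable eigenvalues by taking the real part of a divided difference.

Define the edge correlations $c_{ij}\doteq r_{ij}/\sqrt{P_{ij}P_{ji}}$.

**Lemma 4.3.** *Let Assumption 4.2 hold. Then $P_i,P_{ij}\in[1-\varrho^2,1]$, $P_i=P_{ij}(1-c_{ij}^2)$, $|c_{ij}|\le\varrho$, and*

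$$\sum_{j\in N(i)}\frac{c_{ij}^2}{1-c_{ij}^2}=\frac1{P_i}-1\le\frac{\varrho^2}{1-\varrho^2}.\tag{6}$$

*Proof.* By symmetry, $1/P_i=\int(1-\xi^2)^{-1}d\nu_i$, and likewise for $P_{ij}$. This gives the first claim.

The second identity in (3) gives $P_i=P_{ij}(1-c_{ij}^2)$. Hence $|c_{ij}|<1$ and $r_{ij}^2/P_{ji}=P_ic_{ij}^2/(1-c_{ij}^2)$. Substituting into the first identity gives (6). Keeping only one term of (6) shows that $|c_{ij}|\le\varrho$. ∎

For a diagonal matrix $Z=\operatorname{diag}(z_{ij})$ with complex entries $|z_{ij}|\le1$, define the $n\times n$ matrix $Q(Z)$ by

$$(Q(Z)x)_i\doteq x_i-\sum_{j\in N(i)}\frac{c_{ij}z_{ji}\,(x_j-c_{ij}z_{ij}x_i)}{1-c_{ij}^2z_{ij}z_{ji}}.\tag{7}$$

Let $P\doteq\operatorname{diag}(P_i)$. The next lemma is a form of the weighted Ihara–Bass formula of Watanabe and Fukumizu (2009). We include the short proof.

**Lemma 4.4.** *Let Assumption 4.2 hold. Then $I-ZM$ and $Q(Z)$ have kernels of the same dimension. Moreover, $H\doteq Q(I)=P^{-1/2}JP^{-1/2}$.*

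*Proof.* Put $v_{ij}=m_{ij}/\sqrt{P_j}$ and $x_i=\sum_kv_{ki}$. Since $P_i/P_j=P_{ij}/P_{ji}$, the equation $m=ZMm$ becomes

$$v_{ij}=z_{ij}c_{ij}(x_i-v_{ji}).$$

For given $x$, the two equations on an edge have a unique solution, in which $v_{ji}$ is the $j$th summand in (7). The remaining condition $x_i=\sum_jv_{ji}$ reads $Q(Z)x=0$. So $m\mapsto x$ is a bijection between the kernels.

By Lemma 4.3, $Q(I)$ has diagonal entries $1/P_i$ and off-diagonal entries $-c_{ij}/(1-c_{ij}^2)=-r_{ij}/\sqrt{P_iP_j}$. ∎

Under both assumptions, $H$ is positive definite and $\|H\|\le\lambda_{\max}/(1-\varrho^2)$. In particular, $I-M$ is invertible and $m^*$ is unique.

**Lemma 4.5.** *Let Assumptions 4.1 and 4.2 hold. Let $T=\operatorname{diag}(T_{ij})$ satisfy $T_{ij}=T_{ji}\in[1-|c_{ij}|,1]$. Define*

$$q_{ij}(\xi)\doteq\frac{\xi(\xi+T_{ij}-1)}{(1-\xi)^2},\qquad\kappa\doteq\max_i\sum_{j\in N(i)}\max_{\xi=\pm c_{ij}}q_{ij}(\xi).$$

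1. *If $\kappa\le1$, then $T^{-1}(I-M)$ is strictly positive stable. Hence the factors $\delta_{ij}=\delta/T_{ij}$ are convergent for all small $\delta>0$.*
2. *These factors are convergent whenever $0<\delta\le\min T_{ij}$ and $\delta\|H\|<2(1-\kappa)$.*

*Proof.* The iteration matrix is $I-\delta T^{-1}(I-M)$. Its eigenvalues are the numbers $1+\delta s$ for which $I-M+sT$ is singular. Fix $0\le\delta\le\min T_{ij}$, and suppose that such an $s$ satisfies

$$2\operatorname{Re}s+\delta|s|^2\ge0.$$

For $\delta>0$ this means $|1+\delta s|\ge1$, and for $\delta=0$ it means $\operatorname{Re}s\ge0$.

Since $I-M$ is invertible, $s\ne0$. The number $u\doteq1/s$ satisfies $\operatorname{Re}u\ge-\delta/2$. Also $|1+sT_{ij}|\ge1$, because $T_{ij}\ge\delta$. Lemma 4.4 with $z_{ij}=1/(1+sT_{ij})$ therefore gives a unit vector $x\in\mathbb C^n$ with $Q(Z)x=0$.

Associate two pairs $(\xi,\omega)$ with each undirected edge:

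$$\big(c_{ij},\ \tfrac12|x_i-x_j|^2\big)\qquad\text{and}\qquad\big(-c_{ij},\ \tfrac12|x_i+x_j|^2\big).$$

The sums below run over all these pairs. Expanding $x^*Q(Z)x=0$ gives

$$0=1+\sum\frac{\omega\,\xi}{1-\xi+sT_{ij}}.\tag{8}$$

At $s=0$, the right side equals $x^*Hx>0$. For each pair,

$$\frac{(1+s)\xi}{1-\xi+sT_{ij}}=\frac{\xi}{1-\xi}-s\,q_{ij}(\xi)+s\,q_{ij}(\xi)\frac{T_{ij}}{T_{ij}+(1-\xi)u}.$$

Multiplying (8) by $(1+s)/s$ thus yields

$$0=u\,x^*Hx+\Big(1-\sum\omega\,q_{ij}(\xi)\Big)+\sum\omega\,q_{ij}(\xi)\frac{T_{ij}}{T_{ij}+(1-\xi)u}.\tag{9}$$

We bound the real parts of the three terms.

- The first has real part at least $-\delta\|H\|/2$.
- The range of $T_{ij}$ ensures $q_{ij}(\pm c_{ij})\ge0$. The two values of $\omega$ on an edge add up to $|x_i|^2+|x_j|^2$. So the second term is at least $1-\kappa$.
- Since $0<1-\xi<2$ and $\delta\le T_{ij}$, every denominator in the third term has positive real part. So the third term has positive real part unless $\sum\omega q_{ij}(\xi)=0$. In that case it vanishes and the second term equals $1$.

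The right side of (9) therefore has positive real part if $\delta=0$ and $\kappa\le1$, or if $\delta\|H\|<2(1-\kappa)$. This contradiction proves both statements. ∎

### 4.1 Node-Wise Case

We begin with one factor shared by all messages.

**Theorem 4.6.** *Let Assumption 4.1 hold and let $\varrho\le1/2$. Then every sufficiently small constant factor $\delta>0$ is convergent. If $\varrho<1/2$, this holds for all $\delta\in(0,1]$ with*

$$\delta<2(1-2\varrho)/\lambda_{\max}.$$

*Proof.* Take $T=I$ in Lemma 4.5. By Lemma 4.3,

$$\kappa=\max_i\sum_j\frac{c_{ij}^2}{1-c_{ij}^2}\cdot\frac{1+|c_{ij}|}{1-|c_{ij}|}\le\frac{\varrho^2}{1-\varrho^2}\cdot\frac{1+\varrho}{1-\varrho}=\frac{\varrho^2}{(1-\varrho)^2}\le1.$$

This gives the first claim. For the second,

$$\delta\|H\|<\frac{2(1-2\varrho)}{1-\varrho^2}\le\frac{2(1-2\varrho)}{(1-\varrho)^2}\le2(1-\kappa).\qquad∎$$

By (2), the theorem covers every positive definite model in which the rows of $R$ have Euclidean norm at most $1/4$. Such models can be arbitrarily far from walk-summable. For example, take $r_{ij}=-1/(4\sqrt n)$ for all $i\neq j$. The matrix $(|r_{ij}|)$ then has spectral radius $(n-1)/(4\sqrt n)$.

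Just above $1/2$, a single model defeats every node-wise scheme, including those with infinite memory.

**Theorem 4.7.** *For every $\bar\varrho\in(1/2,1)$, there is a positive definite $J$ with $\varrho<\bar\varrho$ on which every node-wise scheme has unbounded mean estimates. This happens for $h=\mathbf 1$ and $m^0=0$. For every $h$, it also happens for all $m^0$ outside a hyperplane.*

*Proof.* **The model.** Fix $a\in(1/2,\bar\varrho)$. For an even integer $d$, put $\sigma_0\doteq1/(d(1-a)-1)$. Choose $d$ so large that

$$\sigma_0>0,\qquad2d\sigma_0^2<1,\qquad a+\frac{2\sqrt d\,\sigma_0}{1-\sigma_0^2}<\bar\varrho.$$

Take the complete graph on $n=d+2$ nodes. Call the edges of one perfect matching *strong* and all other edges *weak*. For $0<\sigma\le\sigma_0$, give them the weights

$$r_{\rm s}\doteq-\frac{a}{C(1-a^2)},\qquad r_{\rm w}\doteq\frac{\sigma}{C(1-\sigma^2)},\qquad\text{where }C\doteq\frac1{1-a^2}+\frac{d\sigma^2}{1-\sigma^2}.$$

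In $\mathcal T$, the strong edges form a matching of norm $|r_{\rm s}|\le a$. Applying (2) to the weak edges gives $\varrho\le a+2\sqrt d\,r_{\rm w}<\bar\varrho$.

Let $\Pi$ be the permutation matrix of the matching. On $\mathbf 1^\perp$, the matrix $J$ acts as $(1+r_{\rm w})I+(|r_{\rm s}|+r_{\rm w})\Pi$, which is positive definite. Also $J\mathbf 1=(\eta/C)\mathbf 1$, where

$$\eta\doteq\frac1{1-a}-\frac{d\sigma}{1+\sigma}.$$

So $J$ is positive definite for $\sigma<\sigma_0$, and has a one-dimensional kernel at $\sigma_0$.

**The precisions.** Substitution shows that $\tilde P_{\rm s}=1/(C(1-a^2))$ and $\tilde P_{\rm w}=1/(C(1-\sigma^2))$ form a fixed point of (1). The iteration is monotone and starts above this point. Its limit therefore exceeds this point by amounts $\epsilon_{\rm s},\epsilon_{\rm w}\ge0$. Subtracting the fixed-point equations gives

$$\epsilon_{\rm s}\le d\sigma^2\epsilon_{\rm w},\qquad\epsilon_{\rm w}\le a^2\epsilon_{\rm s}+(d-1)\sigma^2\epsilon_{\rm w}\le2d\sigma^2\epsilon_{\rm w}.$$

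Both amounts must vanish. Hence $r_{ij}/P_{ij}=c_{ij}$ equals $-a$ on strong edges and $\sigma$ on weak edges. We write $M_\sigma$ for the resulting matrix $M$.

**An eigenvalue near $1$.** Let $U$ be the two-dimensional space of message vectors that are constant on each type of edge. It is invariant under both $M_\sigma$ and $M_\sigma^\top$. On $U$, the matrix $M_\sigma$ acts as

$$\begin{pmatrix}0&-ad\\ \sigma&(d-1)\sigma\end{pmatrix},$$

with characteristic polynomial $\chi_\sigma(\lambda)=\lambda^2-(d-1)\sigma\lambda+ad\sigma$. Note that $\chi_\sigma(1)=1-\sigma/\sigma_0$.

At $\sigma_0$, the roots are $1$ and $ad\sigma_0>a/(1-a)>1$. This is where $a>1/2$ is used. For $\sigma$ slightly below $\sigma_0$, we have $\chi_\sigma(1)>0$ and $\chi_\sigma'(1)<0$. The root near $1$ is then real and larger than $1$.

By Lemma 4.4, $\ker(I-M_{\sigma_0})$ is one-dimensional, so $1$ is not an eigenvalue on $U^\perp$. Thus $1$ is an algebraically simple eigenvalue of $M_{\sigma_0}$, and its left and right eigenvectors lie in $U$.

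Put $v_{ij}(\sigma)\doteq c_{ij}/(1+c_{ij})$. Then $\sum_kv_{ki}=1-\eta$ and $c_{ij}(1-v_{ji})=v_{ij}$. It follows that $v(\sigma_0)$ is the right eigenvector. It also follows that $m^*=v(\sigma)/\eta$ when $\sigma<\sigma_0$ and $h=\mathbf 1$.

**Node-wise perturbations.** For $\zeta\in\mathbb R^n$, let $Z(\zeta)$ be diagonal with entries $z_{ij}=\zeta_i$. Near $(\zeta,\sigma)=(\mathbf 1,\sigma_0)$, the matrix $Z(\zeta)M_\sigma$ has a real eigenvalue $\Lambda(\zeta,\sigma)$ close to $1$, with a left eigenvector $\psi(\zeta,\sigma)$. Both are smooth. Normalize so that $\psi^\top v=1$ at the base point, and define

$$g_i(\zeta,\sigma)\doteq\sum_{j\in N(i)}\psi_{ij}(\zeta,\sigma)\,v_{ij}(\sigma).$$

At the base point, $\psi,v\in U$, so $g_i=1/n$. First-order eigenvalue perturbation gives $\partial\Lambda/\partial\zeta_i=g_i$ there. Choose $\beta\in(0,\sigma_0)$ so that

$$g_i>0\quad\text{and}\quad\frac{\partial\Lambda}{\partial\zeta_i}\ge\frac1{2n}\qquad\text{on }[1-\beta,1]^n\times[\sigma_0-\beta,\sigma_0].$$

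Finally, fix $\sigma\in(\sigma_0-\beta,\sigma_0)$ with $1<\Lambda(\mathbf 1,\sigma)<1+\beta/(2n)$. This specifies $J$.

**Divergence.** Take any node-wise scheme and put $\zeta_i(z)=W_{ij}(z)$. Each $\zeta_i$ increases strictly and continuously from $0$ to $1$ on $[0,1]$. Let $z_1$ satisfy $\min_i\zeta_i(z_1)=1-\beta$. Then

$$\Lambda(\zeta(z_1),\sigma)\le\Lambda(\mathbf 1,\sigma)-\frac\beta{2n}<1.$$

Hence $\Lambda(\zeta(z_0),\sigma)=1$ for some $z_0\in(z_1,1)$. The corresponding left eigenvector satisfies $\psi^\top(I-W(z_0)M_\sigma)=0$. By (5), bounded messages require

$$\psi^\top(I-W(z_0))(m^0-m^*)=0.$$

This equation defines a hyperplane, since $I-W(z_0)$ is invertible. For $h=\mathbf 1$ and $m^0=0$, its left side is $-\eta^{-1}\sum_i(1-\zeta_i(z_0))g_i<0$. So the messages are unbounded in both cases of the theorem.

To pass to the means, write $F_{ij}(m)=c_{ij}(P_i\mu_i(m)-m_{ji})$. If $|P_i\mu_i(m^t)|\le b$ for all $i$ and $t$, then induction in (4) gives

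$$\|m^t\|_\infty\le\max\{\|m^0\|_\infty,\ b\varrho/(1-\varrho)\}.$$

The mean estimates are therefore unbounded as well. ∎

**Corollary 4.8.** *Constant damping and node-wise damping both have threshold exactly $1/2$.*

### 4.2 Message-Wise Case

In Theorem 4.7, each node sends one strong message and many weak ones, and it must damp them alike. We now let the weights depend on the message. For $0<\gamma\le1/\lambda_{\max}$, define

$$w^\circ_{ij}(\ell)\doteq\gamma P_{ij}\int(1-\gamma+\gamma\xi)^\ell\,d\nu_{ij}(\xi).\tag{10}$$

**Theorem 4.9.** *Let Assumptions 4.1 and 4.2 hold, and let $L$ be an integer with*

$$L>\frac1{\gamma(1-\varrho)}\log\frac{4\Delta}{\gamma\lambda_{\min}(1-\varrho)^4}.$$

*Set $w_{ij}(\ell)=w^\circ_{ij}(\ell)$ for $\ell<L$, and put the remaining mass at $\ell=L$. This defines a convergent damping scheme. Hence message-wise damping with finite memory has threshold $1$.*

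*Proof.* The odd moments of $\nu_{ij}$ vanish and $\gamma\le1$. The binomial expansion of (10) therefore shows that $w^\circ_{ij}(\ell)\ge0$. With $\theta\doteq1-\gamma(1-\varrho)$, we also have $w^\circ_{ij}(\ell)\le\gamma\theta^\ell$.

For $0<|z|\le1$, put $y\doteq1+(1-z)/(\gamma z)$. Then

$$\gamma z(y-\xi)=1-z(1-\gamma+\gamma\xi),$$

which is nonzero for $\xi\in[-\varrho,\varrho]$. Summing a geometric series gives

$$W^\circ_{ij}(z)=P_{ij}/P_{ij}(y).\tag{11}$$

At $z=1$ this equals $1$, so $w^\circ_{ij}$ is a probability distribution.

We first treat the untruncated weights. With $z_{ij}=W_{ij}^\circ(z)$, (3) gives

$$1-c_{ij}^2z_{ij}z_{ji}=\frac{P_i(y)}{P_{ij}(y)}=\frac{P_j(y)}{P_{ji}(y)}.$$

By (7), $Q(W^\circ(z))$ has diagonal entries $y/P_i(y)$ and off-diagonal entries $-r_{ij}\sqrt{P_j/P_i}\,/P_j(y)$. Since $\gamma z(yI-R)=I-z(I-\gamma J)$, we obtain

$$Q(W^\circ(z))=P^{-1/2}\,\big[I-z(I-\gamma J)\big]\,P^{1/2}\,\operatorname{diag}\big(\gamma zP_i(y)\big)^{-1}.\tag{12}$$

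The eigenvalues of $I-\gamma J$ lie in $[0,1-\gamma\lambda_{\min}]$. The bracketed matrix therefore has an inverse of norm at most $1/(\gamma\lambda_{\min})$. By (11), $|P_{ji}(y)|\ge P_{ji}$, so (3) gives

$$|\gamma zP_i(y)|\le|1-(1-\gamma)z|+\gamma(1-P_i)\le2.$$

Lemma 4.3 gives $\|P^{1/2}\|\,\|P^{-1/2}\|\le1/(1-\varrho)$. Together,

$$\|Q(W^\circ(z))^{-1}\|\le\frac2{\gamma\lambda_{\min}(1-\varrho)}.\tag{13}$$

Truncation moves a mass of at most $\theta^L/(1-\varrho)$. On the closed unit disc, it therefore changes each $W^\circ_{ij}(z)$ by at most $\epsilon\doteq2\theta^L/(1-\varrho)$.

Expand the contribution of one edge to row $i$ of (7) as a geometric series. For each $p\ge1$, it contains one monomial of degree $p$ in $(z_{ij},z_{ji})$, with coefficient $\pm c_{ij}^p$. Even degrees lie on the diagonal, and odd degrees lie off it. Truncation changes such a monomial by at most $p\epsilon$. Every absolute row sum and column sum of $Q(W(z))-Q(W^\circ(z))$ is thus at most $\Delta\epsilon\sum_pp\varrho^p$. Hence

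$$\|Q(W(z))-Q(W^\circ(z))\|\le\frac{2\Delta\theta^L}{(1-\varrho)^3}.\tag{14}$$

By the choice of $L$, the product of the bounds (13) and (14) is below $1$. So $Q(W(z))$ is invertible. By Lemma 4.4, $I-W(z)M$ is invertible for all $0<|z|\le1$.

For $t\ge L$, the error $m^t-m^*$ obeys a homogeneous linear recursion of order $L+1$. Its companion matrix has the eigenvalue $1/z$ only if $I-W(z)M$ is singular. Its spectral radius is therefore below $1$. ∎

The weights can themselves be computed by message passing. Comparing coefficients in (3) and (11) gives $w^\circ_{ij}(0)=\gamma P_{ij}$ and, for $\ell\ge1$,

$$w^\circ_{ij}(\ell)=(1-\gamma)w^\circ_{ij}(\ell-1)+\gamma\sum_{k\in N(i)\setminus j}\frac{r_{ki}^2}{P_{ki}}\sum_{p=0}^{\ell-2}w^\circ_{ki}(p)\,w^\circ_{ij}(\ell-2-p).$$

In several cases no extra memory is needed. Define

$$\tau_i\doteq\frac{P_i'(1)}{P_i}=\frac{\int(1-\xi)^{-2}d\nu_i}{\int(1-\xi)^{-1}d\nu_i}\in\Big(0,\frac1{1-\varrho}\Big].$$

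**Theorem 4.10.** *Let Assumptions 4.1 and 4.2 hold. Ordinary damping is convergent for all small $\delta>0$ in each of the following cases.*

1. *$\varrho\le1/\sqrt2$, and $\delta_{ij}=\delta(1+c_{ij}^2)/(1-c_{ij}^2)$.*
2. *All rows of $(|r_{ij}|)$ are permutations of one another, and $\delta_{ij}$ is as in case 1.*
3. *$|c_{ij}|\le(1-\varrho)/4$ on every edge, and $\delta_{ij}=\delta/\tau_i$.*

*Proof.* **Case 1.** Take $T_{ij}=(1-c_{ij}^2)/(1+c_{ij}^2)$, which lies in $[1-|c_{ij}|,1]$. Then $q_{ij}(\pm c_{ij})=c_{ij}^2/(1+c_{ij}^2)$. By (6), $\kappa\le\varrho^2/(1-\varrho^2)\le1$, so Lemma 4.5 applies.

For the other cases we need an identity for $\tau$. Put $\tau_{ij}\doteq P_{ij}'(1)/P_i$. Differentiating (3), and using $r_{ij}^2/P_{ji}^2=c_{ij}^2P_i/P_j$, gives

$$\tau_i=\frac1{P_i}+\sum_jc_{ij}^2\tau_{ji},\qquad\tau_i=\tau_{ij}+c_{ij}^2\tau_{ji}.$$

Solving the second equation together with its reverse, and substituting into the first, we obtain

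$$\tau_i=\frac1{P_i}+\sum_j\frac{c_{ij}^2(\tau_j-c_{ij}^2\tau_i)}{1-c_{ij}^4}.\tag{15}$$

**Case 2.** The tree of absolute weights looks the same from every vertex, so all $\tau_i$ are equal. Then (15) reads

$$\tau_i\Big(1-\sum_j\frac{c_{ij}^2}{1+c_{ij}^2}\Big)=\frac1{P_i}>0.$$

Thus $\kappa<1$, and Lemma 4.5 applies again.

**Case 3.** We write $c=c_{ij}$ inside sums over edges. Since $|c|\le(1-\varrho)/4$,

$$\frac{\tau_j+|c|\tau_i}{1-|c|}-\frac{\tau_j-c^2\tau_i}{1+c^2}=(\tau_i+\tau_j)\Big(\frac{|c|}{1-|c|}+\frac{c^2}{1+c^2}\Big)\le\frac{4|c|}{1-\varrho}\le1.$$

Multiply by $c^2/(1-c^2)$ and sum over $j$. With (6) and (15), this gives

$$\tau_i\ge1+\sum_j\frac{c^2(\tau_j+|c|\tau_i)}{(1-|c|)(1-c^2)}.\tag{16}$$

Let $T_{ij}=\tau_i$. It suffices to show that $T^{-1}(I-M)$ is strictly positive stable. Suppose instead that $I-M+sT$ is singular for some $s$ with $\operatorname{Re}s\ge0$. As before, $s\ne0$.

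Apply Lemma 4.4 with $z_{ij}=1/(1+s\tau_i)$, and write a nonzero kernel vector of $Q(Z)$ as $((1+s\tau_i)x_i)_i$. Pairing (7) with $x$ gives $f(s)=0$, where

$$f(s)\doteq\sum_i(1+s\tau_i)|x_i|^2+\sum_{\{i,j\}}\Big(c^2\phi_{ij}(s)-2c\operatorname{Re}(\bar x_ix_j)\Big)$$

and

$$\phi_{ij}(s)\doteq\begin{pmatrix}x_i\\x_j\end{pmatrix}^{\!*}\begin{pmatrix}1+s\tau_j&c\\c&1+s\tau_i\end{pmatrix}^{-1}\begin{pmatrix}x_i\\x_j\end{pmatrix}.$$

Also $f(0)=x^*Hx>0$.

The matrix being inverted has the form $A_0+sA_1$, with $A_0$ and $A_1$ positive definite. Diagonalizing them simultaneously writes $\phi_{ij}(s)$ as a sum of two terms $\alpha/(1+\alpha's)$ with $\alpha,\alpha'\ge0$. For $\operatorname{Re}s\ge0$, it follows that

$$\Big|\frac{\phi_{ij}(s)-\phi_{ij}(0)}s\Big|\le-\phi_{ij}'(0)=\frac{\tau_j|x_i-cx_j|^2+\tau_i|x_j-cx_i|^2}{(1-c^2)^2}.$$

Now use $|x_i-cx_j|^2\le(1+|c|)(|x_i|^2+|c|\,|x_j|^2)$ and collect the coefficient of each $|x_i|^2$. By (16),

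$$\operatorname{Re}\frac{f(s)-f(0)}s\ge\|x\|^2>0.$$

But the left side equals $-f(0)\operatorname{Re}(1/s)\le0$, a contradiction. ∎

Each convergent scheme above is a recursion of finite order with spectral radius below $1$, and so contracts in a suitable norm. Convergence therefore persists if the precisions are iterated alongside the means, with $P^t_{ij}$ replacing $P_{ij}$ in $F$.

## 5 Challenges and Open Problems

Theorem 4.10 places the threshold of ordinary message-wise damping in $[1/\sqrt2,1]$. This separates it from node-wise damping, but we have not determined its value. The proof of Theorem 4.9 relies on the exact factorization (12), and a geometric distribution cannot in general reproduce (11). A counterexample would also need a new idea, because the argument of Theorem 4.7 makes no use of the shape of the weights.

Speed is a second open question. The weights (10) are designed so that the characteristic matrix of damped Jacobi iteration appears in (12). They show that damping can always secure convergence when $\varrho<1$, but we do not claim that they outperform Jacobi iteration. We also do not know how much memory is necessary as $\varrho\to1$.

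## 6 Related Work

**Convergence of GaBP.** Weiss and Freeman (2001) proved convergence under diagonal dominance. Malioutov et al. (2006) extended this to walk-summable models and identified the role of $\varrho$. Su and Wu (2015) characterized the convergence of damped GaBP through the spectrum of the mean update. The closest work is Watanabe (2026), whose example already shows that convergent variances do not ensure convergence under a constant factor. To our knowledge, the threshold $1/2$, the obstruction to all node-wise schemes, and the guarantee for all $\varrho<1$ are new.

**Modified Message Passing.** Other remedies alter the model or the update, through diagonal loading (Johnson et al., 2009) or reweighting (Ruozzi and Tatikonda, 2013). Our schemes only average the original updates, so they keep both the mean and the variance fixed points of GaBP. Rangan et al. (2019) proved that sufficient damping stabilizes Gaussian approximate message passing, which is a different iteration.

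**Graph Zeta Functions and Diagonal Stabilization.** Heskes (2002) related stable fixed points of belief propagation to minima of the Bethe free energy. Watanabe and Fukumizu (2009) explained this relation through the weighted Ihara–Bass formula. Locating nonreal eigenvalues through the associated quadratic form goes back to Kotani and Sunada (2000) for unweighted graphs. Stabilization by a positive diagonal matrix was studied by Fisher and Fuller (1958) and Ballantine (1970). Our time constants $\tau_i$ are logarithmic derivatives of a transfer function, as are the delays of Elmore (1948).

## 7 Conclusion

We determined how far damping extends the convergence of GaBP, as measured by the spectral radius of the computation tree. A constant factor works up to $1/2$, and no node-wise scheme has a larger threshold. Message-wise averaging with finite memory works for every $\varrho<1$. The condition proposed by Malioutov et al. (2006) is thus sufficient once each message is allowed its own damping weights.
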